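\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cov{\mathrm{Cov}}
\def\var{\mathrm{Var}}
\def\rp{\mathrm{P}}
\def\eps{\varepsilon}
\def\hs{\hat\sigma}

\begin{document}

\title{\bf Goodness of Fit Certifies the Infinitesimal Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinitesimal jackknife (IJ) attaches a standard error to a bagged estimate without further resampling, but the theorems that justify it assume near linearity under the unknown sampling distribution. Peng, Mentch and Stefanski showed that the IJ can be obtained by regressing the base learners on their resampling weights. We prove that the observed fit of this regression can replace the assumption. For every base learner and every distribution there are a nonrandom center and influence function with the following property. Outside an event of small probability, whenever the regression fits well and no slope dominates, the estimate obeys the corresponding linear expansion and the slopes recover the influence values. The probability that the check passes and the IJ interval misses the center is therefore at most the nominal level plus a universal error. No moment, smoothness or stability condition is needed. The result covers the ordinary bootstrap and all subsampling fractions bounded away from one, and it fails as the fraction tends to one. We also show that influence values from any source can be audited with a number of refits independent of the sample size, and we give conditions under which the center is the mean of the ensemble.
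\end{abstract}

\section{Introduction}

Resampling methods are valued because they quantify the uncertainty of estimators that are too complicated to analyze. Given i.i.d.\ observations $X_1,\dots,X_n\sim\rp$ and a base learner $s$, bagging \cite{Breiman} evaluates $s$ on resamples of the data and reports the average $T$. Efron \cite{Efron} derived the infinitesimal jackknife (IJ) estimate of its variance,
\begin{equation}\label{eq:ij}
\sum_{i=1}^n\cov_*^2(s^*,w_i),
\end{equation}
where $s^*$ is the value of the base learner on a resample and $w_i$ counts the appearances of $X_i$ in that resample. The formula is now a standard tool for random forests \cite{WHE,WA}.

The theory behind it requires the very analysis that resampling was meant to avoid. For subsampled ensembles, normality and consistent variance estimation have been obtained by assuming, or proving for particular learners, that the H\'ajek projection dominates \cite{MH,WA,PCM,PMS,Juergens}. Xu, Zhu and Shao \cite{XZS} point out how hard this assumption is to assess. They study an unbiased alternative, whose consistency they prove under other population conditions when the subsample size is $o(\sqrt n)$. Less is known for the ordinary bootstrap. Peng, Mentch and Stefanski \cite{PMS} reduce the reliability of the IJ to two questions: is the statistic nearly linear, and are its empirical derivatives near the population ones? They leave the general bootstrap case open, citing the repeated observations in a resample as the obstacle.

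A user with one data set and a black-box learner would like to answer those questions from the data. Several diagnostics for resampling methods exist \cite{Beran,CDHV,Kleiner,CFG}. Their guarantees concern specified null and alternative models. For example, the tests of \cite{CFG} detect a non-Gaussian limit of the bootstrap distribution. In the literature on data attribution, the accuracy of a linear fit to the resampling weights can be estimated and verified cheaply \cite{Saunshi,KPN}. Those results, like the assumption-free stability of bagging \cite{SBW}, describe a fixed data set and do not address the sampling distribution.

Our starting point is the derivation in \cite{PMS} of \eqref{eq:ij} from a least squares regression of $s^*$ on the weights. The IJ uses only the slopes of that regression. We show that its residual answers both questions, for all learners and distributions at once. If the residual and the largest slope are small compared with the length of the slope vector, then, apart from an event of small probability, the ensemble is close to a constant plus a sum of i.i.d.\ terms, and the slopes estimate those terms. To our knowledge, this is the first validity theorem for the IJ that assumes nothing about the learner or the population beyond symmetry and i.i.d.\ sampling.

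The passage from a local check to a global structure is in the spirit of linearity and agreement testing \cite{BLR,DS}. The main external idea in the proof is the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}. For the sample mean the residual vanishes, and our result becomes a relative of the self-normalized central limit theorem \cite{GGM}.

Section 2 reviews the regression and defines the diagnostic. Section 3 gives the main theorem, a version that uses finitely many resamples, and three examples marking the limits of both. Section 4 relates the center of the interval to the mean of the ensemble and determines when the diagnostic passes. Proofs are in the appendices.

\section{Background of the IJ as a Regression}

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be i.i.d.\ from $\rp$ on a standard Borel space. A base learner is a measurable real function $s(x_1,\dots,x_k;\omega)$, where $\omega$ is independent randomness, whose law is symmetric in $x_1,\dots,x_k$. Fix $c\in(0,1/4]$ and put $p=k/n$. We consider two schemes:
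\begin{itemize}
\item[(B)] $k\le n$ draws with replacement;
\item[(U)] $k\le(1-c)n$ draws without replacement.
\end{itemize}
A star refers to the resample and $\omega$, conditional on $X$. The Euclidean norm is $\|\cdot\|$, and $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile. The letter $C$ denotes constants that depend only on $c$.

The weights satisfy $\cov_*(w)=v(I-\mathbf 1\mathbf 1^{\top}/n)$, with $v=p$ in (B) and $v=p(n-k)/(n-1)$ in (U). When $\E_*[s^{*2}]<\infty$, least squares over all resamples gives
\begin{equation}\label{eq:ols}
s^*=T+\beta\cdot w+e,\qquad T=\E_*[s^*],\qquad \sum_i\beta_i=0,
\end{equation}
where $e$ is orthogonal to all affine functions of $w$. Thus $\cov_*(s^*,w_i)=v\beta_i$, and the explained variance is $v\|\beta\|^2$. Define the influence values and variance estimate by
\[
b=p\beta,\qquad V=\|b\|^2 .
\]
In (B), $V$ is exactly \eqref{eq:ij}. In (U), it is the pseudo-IJ of \cite{PMS} times the finite population correction $(n-1)^2/(n-k)^2$.

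Our diagnostic is
\begin{equation}\label{eq:kappa}
\kappa=\frac{\max\{(\E_*e^2)^{1/2},\ \max_i|\beta_i|\}}{\|\beta\|}.
\end{equation}
We set $\kappa=\infty$ if $\beta=0$ or $\E_*[s^{*2}]=\infty$; in the latter case $T$ and $b$ may be defined arbitrarily. In terms of the coefficient of determination $R^2$ of \eqref{eq:ols},
\[
\kappa^2=\max\Big\{v\,\frac{1-R^2}{R^2},\ \max_i\frac{b_i^2}{V}\Big\}.
\]

For the ordinary bootstrap, the first term is small when $R^2$ is near one. Efron \cite{Efron} identified $R$ as the ratio of the IJ standard error to the usual bootstrap standard error. For small resamples, it is enough that $R^2\gg k/n$, so individual trees may be far from linear. The first term is then a sample analogue of the quantity in the condition of \cite{PCM,PMS},
\begin{equation}\label{eq:hajek}
\frac kn\Big(\frac{\zeta_k}{k\zeta_1}-1\Big)\to0,\qquad \zeta_k=\var(s),\quad\zeta_1=\var(\E[s\mid X_1]).
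\end{equation}

\section{Certifying the Infinitesimal Jackknife}

\subsection{From a Good Fit to an Influence Function}

Let $\theta$ be a number and $\psi$ a function with $\E\psi(X_1)=0$. Write $\sigma^2=n\E\psi(X_1)^2$ and $\psi(X)=(\psi(X_1),\dots,\psi(X_n))$. For $t\in\R$ and $b\in\R^n$, put
\begin{equation}\label{eq:Delta}
\Delta(t,b)=\Big|t-\theta-\sum_i\psi(X_i)\Big|+\|b-\psi(X)\|+\big|\,\|b\|-\sigma\big|.
\end{equation}
The three terms are the errors in the linear expansion, in the influence values, and in the standard error.

\begin{definition}
A pair of statistics $(t,b)$ is \emph{$\eta$-linear on an event $A$} if there are nonrandom $\theta$ and $\psi$ as above such that
\[
\sup|\psi|\le\eta\sigma\qquad\text{and}\qquad\P\big(A,\ \Delta(t,b)\ge\eta\sigma\big)\le\eta .
\]
\end{definition}

The choice $\psi=0$ is allowed, and it covers the case $\P(A)\le\eta$. Our main result is the following.

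\begin{theorem}\label{thm:main}
Let $\gamma=c^2/768$. For every $n$, $k$, $\rp$ and $s$ in scheme (B) or (U), and every $\eps\in(0,1)$, the pair $(T,b)$ is $C\eps^\gamma$-linear on $\{\kappa\le\eps\}$.
\end{theorem}

The center $\theta$ and the function $\psi$ depend on $\rp$, $s$, the scheme and $\eps$, but not on the data. The theorem does not require $T$ to have a mean, or the check to pass with probability near one. Its consequences for inference follow by taking $t=T$, $A=\{\kappa\le\eps\}$ and $\eta=C\eps^\gamma$ below.

\begin{corollary}\label{cor}
Suppose $(t,b)$ is $\eta$-linear on $A$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item $\P\big(A,\ |t-\theta|>z_{\alpha/2}\|b\|\big)\le\alpha+C\eta$.
\item If $(t',b',A')$ comes from an independent replication, then
\[
\P\Big(A\cap A',\ |t-t'|>z_{\alpha/2}\sqrt{\|b\|^2+\|b'\|^2}\Big)\le\alpha+C\eta .
\]
\item $\sup_x|\P(t-\theta\le x\|b\|)-\Phi(x)|\le\P(A^c)+C\eta$, and the same bound holds with $\sigma$ in place of $\|b\|$.
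\end{enumerate}
\end{corollary}

A user who reports the IJ interval only when $\kappa\le\eps$ thus reports one that misses $\theta$ with probability at most $\alpha+C\eps^\gamma$. The second statement involves no unknown center. It says that certified standard errors account for the disagreement between independent studies.

\begin{remark}
Each $b_i$ is a function of the whole sample, and the regression explores only the neighborhood of that sample. The difficulty is to show that different samples cannot carry unrelated linear fits. Two samples that share most of their observations have resamples in common, so their fits must agree. Reverse hypercontractivity shows that any two sets of samples with nonnegligible probability contain many such overlapping pairs. Hence the total coefficient of a small block of observations is nearly a function of that block alone. The H-decomposition of a truncation of this function produces $\psi$.
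\end{remark}

\subsection{Certification with Finitely Many Resamples}

The diagnostic $\kappa$ refers to all resamples. There is also a finite version, in which the slopes need not come from least squares. A \emph{proposal} is a pair $(t,b)$ with $\sum_ib_i=0$, computed in any way from the data and independent randomness. To \emph{audit} it, draw $B$ fresh resamples with weights $w^{(j)}$ and values $s_j^*$. Accept if $b\ne0$ and
\begin{equation}\label{eq:audit}
\max_{i\le n}|b_i|\le\eps\|b\|,\qquad
\max_{j\le B}\big|s_j^*-t-p^{-1}b\cdot w^{(j)}\big|\le\eps\|b\| .
\end{equation}

\begin{theorem}\label{thm:audit}
In either scheme, let $k\ge cn$, $\eps\in(0,1)$ and $B\ge\eps^{-1}\log(1/\eps)$. For every $\rp$ and $s$, every proposal is $C\eps^\gamma$-linear on the event that it is accepted. The same $\theta$ and $\psi$ serve for all proposals.
\end{theorem}

The number of refits does not depend on $n$. The proposal may be the average and slopes of a finite ensemble. It may also be an unbagged estimate together with its jackknife, sandwich or automatically differentiated influence values. Corollary \ref{cor} then certifies the usual Wald interval. If the largest $|b_i|$ and the residual on one fresh resample are both $o_p(\|b\|)$, an audit with fixed $\eps$ and $B$ accepts with probability tending to one. A forest with small subsamples can be audited by taking $s$ to be the entire forest grown on half the data.

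\subsection{The Limits of Certification}

Three examples explain the form of these results. Calculations are in Appendix \ref{app:rest}.

\vspace{3mm}
\noindent\textbf{Example 1: Mean of the Distinct Observations.}
Take the ordinary bootstrap, standard normal data, and $s^*=n^{-1}\sum_iX_i\mathbf 1_{\{w_i>0\}}$. The ensemble is a constant multiple of $\bar X$, so it is exactly linear and normal. Nevertheless
\[
V/\var(T)\xrightarrow{p}(\mathrm e-1)^{-2}\approx0.34,
\]
and the nominal 95\% IJ interval has limiting coverage of about 75\%. Linearity of the bagged estimate is therefore not enough. The regression detects the failure, since $R^2\xrightarrow{p}1/(\mathrm e-1)\approx0.58$.

\vspace{3mm}
\noindent\textbf{Example 2: Nearly Full Subsamples.}
Subsample without replacement with $k<n$ and $k/n\to1$. Let $X_i=(Y_i,Z_i)$ be standard bivariate normal, and let
\[
s^*=k^{-1}\sum_iw_iY_i+Ln^{-1/2}\,\mathbf 1\Big\{\sum_iw_iZ_i>0\Big\}.
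\]
Then $\kappa\xrightarrow{p}0$ and $nV\xrightarrow{p}1$, whereas $\sqrt n\,T$ converges to an equal mixture of $\mathcal N(0,1)$ and $\mathcal N(L,1)$. For large $L$, no nonrandom center is covered with probability much above $1/2$. The restriction on $k/n$ in (U) is thus necessary for Theorem \ref{thm:main}.

\vspace{3mm}
\noindent\textbf{Example 3: A Rare Observation.}
Let $s$ be the sample mean and $\rp=(1-1/n)\mathcal N(0,1)+n^{-1}\delta_n$. With probability tending to $1/\mathrm e$ the atom is not observed. The check then passes and the interval shrinks to $0$, although the mean and median of $T$ tend to $1$. On this event the data are exactly a standard normal sample, so every rule that gives consistent shrinking intervals for normal data makes the same error. This is the obstruction of Bahadur and Savage \cite{BS}. It shows that $\theta$ cannot be replaced by the mean or median of $T$ without some assumption.

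\section{The Center and the Power of the Certificate}

\subsection{When the Center Is the Mean}\label{sec:center}

The customary target for an ensemble is $\E[T]$. We now show that the certified interval covers it once rare jumps, such as the one in Example 3, are excluded. Linearity is still not assumed.

We need the ensemble computed from $m=\lfloor(1-c)n\rfloor$ observations. Let $F$ be the event that a resample contains more than $m$ distinct indices. Given $y=(y_1,\dots,y_m)$, draw a resample conditionally on $F^c$, assign its distinct indices to distinct coordinates of $y$ uniformly at random, and evaluate $s$. Call the result $s^\circ(y)$, and call its expectation $T^\circ(y)$. In (U), $T^\circ$ is simply the U-statistic on $m$ observations.

Let $Y\sim\rp^m$. Form $Y^\delta$ by replacing each coordinate with a fresh draw, independently with probability $\delta$.

\begin{theorem}\label{thm:center}
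\begin{enumerate}
\item In scheme (U), suppose $|s-a|\le M$ for constants $a$ and $M>0$. Then for $\eps\in(0,1)$,
\[
\P\big(pM\le\eps\sqrt V,\ |T-\E T|>z_{\alpha/2}\sqrt V\big)\le\alpha+C\eps^{2/3}.
\]
\item In either scheme, let $\rp$, $s$ and $k$ vary with $n$. Suppose $\var(s^*)<\infty$ and $\sigma_T^2=\var(T)>0$. In (B), suppose also that $\var(s^*)\le \mathrm e^{o(n)}\sigma_T^2$. Assume that for each integer $j\ge2$ there is $C_j$ such that
\begin{equation}\label{eq:nojump}
\limsup_{n\to\infty}\ \sigma_T^{-1}\|T^\circ(Y)-T^\circ(Y^\delta)\|_{L^j}\le C_j\sqrt\delta,\qquad 0<\delta\le1 .
\end{equation}
Then for every sequence $\eps_n\to0$,
\[
\limsup_{n\to\infty}\P\big(\kappa\le\eps_n,\ |T-\E T|>z_{\alpha/2}\sqrt V\big)\le\alpha .
\]
If moreover $\liminf\P(\kappa\le\eps_n)>0$, then the functions $\psi$ of Theorem \ref{thm:main} satisfy $\|T-\E T-\sum_i\psi(X_i)\|_{L^2}=o(\sigma_T)$, and $(T-\E T)/\sigma_T$ converges in law to $\mathcal N(0,1)$.
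\end{enumerate}
\end{theorem}

The first part is elementary, and it applies to subsampled forests with bounded responses. For the second, Burkholder's inequality shows that \eqref{eq:nojump} holds if replacing one observation changes $T^\circ$ by $O(\sigma_T/\sqrt n)$ in every $L^j$. This allows nonlinear learners, such as the absolute value of the mean of standard normal data. Under \eqref{eq:nojump}, a good fit on any fixed fraction of the samples forces linearity of the ensemble on almost all of them. This conclusion resembles the ``It Ain't Over Till It's Over'' theorem for low-influence functions \cite{MOO}; our proof uses analytic continuation.

\subsection{When the Certificate Passes}

A certificate is useful only if it passes in regular problems. Call $\psi_n$ a \emph{Lindeberg sequence} if $\E\psi_n=0$, $\sigma_n^2=n\E\psi_n^2\in(0,\infty)$, and $n\E[\psi_n^2\mathbf 1_{\{|\psi_n|>x\sigma_n\}}]=o(\sigma_n^2)$ for all $x>0$.

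\begin{theorem}\label{thm:power}
\begin{enumerate}
\item For the ordinary bootstrap, $\kappa\xrightarrow{p}0$ if and only if there are constants $\theta_n$ and a Lindeberg sequence $\psi_n$ such that
\begin{equation}\label{eq:bootlin}
\E_*\Big(s^*-\theta_n-\sum_iw_i\psi_n(X_i)\Big)^2=o_p(\sigma_n^2).
\end{equation}
\item In scheme (U), if \eqref{eq:hajek} holds and $\E[s\mid X_1]-\E s$ is a Lindeberg sequence, then $\kappa\xrightarrow{p}0$.
\end{enumerate}
\end{theorem}

The first part is a converse to the bootstrap delta method: a population influence function in the sense of \eqref{eq:bootlin} exists exactly when an observable number tends to zero. The second shows that the check costs nothing asymptotically in the usual setting for subsampled forests.

\section{Discussion}

The regression that produces the infinitesimal jackknife also contains evidence about its validity. A small residual and the absence of a dominant slope imply a linear expansion, accurate influence values and a correct standard error, uniformly over learners and distributions. This is possible because each base learner leaves out a fixed fraction of the observations.

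The results have limitations. The exponent $\gamma$ is very small and has not been optimized, so Theorems \ref{thm:main} and \ref{thm:audit} do not supply a numerical cutoff for practice. The coverage bound is joint with acceptance; conditionally on acceptance it becomes $(\alpha+C\eps^\gamma)/\P(A)$. A failed check does not prove that the interval is invalid. Finally, adding a constant to $s$ leaves $\kappa$ unchanged, so the check says nothing about bias relative to a regression function. Finding the best rate and a calibrated cutoff is the natural next problem.

\appendix

\section{Rigidity of Additive Fits}\label{app:rigid}

For a vector $u$ and an index set $H$, write $u(H)=\sum_{i\in H}u_i$. Falling factorials are denoted $(n)_j$. We use the Paley--Zygmund inequality in the form
\[
\P\big(Z^2>\tfrac14\E Z^2\big)\ge\tfrac9{16}\,(\E Z^2)^2/\E Z^4 .
\]
In all proofs we may assume that $\eps$ is below a constant depending on $c$, since otherwise the claims follow by enlarging $C$. We may also assume that $n$ is large, because $0<\max_i|b_i|\le\eps\|b\|$ forces $n\ge\eps^{-2}$.

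Let $G(y_1,\dots,y_m;\omega)$ be a real randomized function with symmetric law, where $m=\lfloor(1-c)n\rfloor$. To $u\in\R^n$ associate $t=\sum_iu_i$ and $b=u-(t/n)\mathbf 1$. Call $u$ an \emph{$\eps$-fit} at $x=(x_1,\dots,x_n)$ if
\[
b\neq0,\qquad\max_i|b_i|\le\eps\|b\|,\qquad
\P_{H,\omega}\big(|G(x_H;\omega)-u(H)|>\eps\|b\|\big)\le\eps,
\]
where $H$ is a uniform $m$-subset of $\{1,\dots,n\}$.

\begin{proposition}\label{prop}
Let $\eta=C\eps^{c^2/192}$. For every $G$ and $\rp$ there are $\theta$ and $\psi$, with $\E\psi(X_1)=0$ and $\sup|\psi|\le\eta\sigma$, and a set of samples of probability at least $1-\eta$ on which every $\eps$-fit satisfies $\Delta(t,b)<\eta\sigma$.
\end{proposition}

We need three lemmas. The first is a form of reverse hypercontractivity \cite{MOS}. We include a short proof, valid on general spaces, at the price of a weaker exponent.

\begin{lemma}\label{lem:rh}
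Let $Z$ have finitely many independent coordinates. Form $Z'$ by independently keeping each coordinate with some probability at most $\rho<1$, and otherwise redrawing it. With $K=2/(1-\rho)^2$, all measurable sets $E_1,E_2$ satisfy
\[
\P(Z\in E_1,\ Z'\in E_2)\ge\{\P(Z\in E_1)\P(Z\in E_2)\}^K .
\]
\end{lemma}

\begin{proof}
We show that $\E[f(Z)^Kg(Z')^K]\ge(\E f\,\E g)^K$ for bounded $f,g\ge0$. By conditioning on the last coordinate pair and induction, it suffices to treat one coordinate, kept with probability $\rho'\le\rho$. Normalize so that $\E f=\E g=1$, and let $\phi(x)=x^K-1-K(x-1)\ge0$. Then
\begin{align*}
&\rho'\E(fg)^K+(1-\rho')\E f^K\,\E g^K\\
&\qquad\ge1+\E\big[\rho'K(f-1)(g-1)+(1-\rho')\{\phi(f)+\phi(g)\}\big].
\end{align*}
We claim that the integrand is nonnegative. By symmetry, only the case $f=1+x$, $g=1-y$ with $x>0$ and $0<y\le1$ needs checking. Taylor's formula gives $\phi(1+x)\ge K(K-1)x^2/2$ and
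\[
\phi(1-y)=K(K-1)y^2\int_0^1(1-r)(1-ry)^{K-2}\,dr\ge(K-1)y^2 .
\]
Their sum is at least $2(K-1)\sqrt{K/2}\,xy\ge Kxy/(1-\rho)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $d\in\R^N$ have centered version $\tilde d$. Let $H$ be a uniform $j$-subset, and put $f=j/N$. Then $\E d(H)=f\sum_id_i$,
\[
\var\,d(H)=f\,\frac{N-j}{N-1}\|\tilde d\|^2,\qquad
\E\tilde d(H)^4\le f\|\tilde d\|^2\max_i\tilde d_i^2+3f^2\|\tilde d\|^4 .
\]
There is $c_0>0$, depending only on $c$, such that if $1/2\le f\le1-c/4$ and $\P(|d(H)|>x)\le c_0$, then $|\sum_id_i|+\|\tilde d\|\le Cx$.
\end{lemma}

\begin{proof}
The mean and variance are standard. A convex function of a sample sum has no larger expectation without replacement than with replacement \cite[Theorem 4]{Hoeffding}, which gives the fourth moment bound. In the stated range of $f$, the variance is at least $c\|\tilde d\|^2/8$ and the fourth central moment is at most $4\|\tilde d\|^4$. Hence $\E d(H)^4\le C\{\E d(H)^2\}^2$. For small enough $c_0$, the Paley--Zygmund inequality gives $\E d(H)^2\le4x^2$. This bounds both the mean and the variance.
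\end{proof}

The last lemma is the usual H-decomposition calculation for the jackknife \cite{ES,PMS}.

\begin{lemma}\label{lem:H}
Let $h$ be a square integrable symmetric kernel of order $\ell\le(1-c)n$, and put $q=\ell/n$. Let $U$ be its U-statistic and $\beta^h$ its slope vector as in \eqref{eq:ols}. Set $\psi(x)=\E[h\mid X_1=x]-\E h$, $\sigma^2=n\E\psi^2$ and $\Gamma=\var(h)-\ell\,\E\psi^2$. Then
\[
\E\Big(\frac{U-\E h}q-\sum_i\psi(X_i)\Big)^2\le\Gamma,\qquad
\E\|\beta^h-\psi(X)\|^2\le C\Gamma+\E\psi^2 .
\]
If $|h-a|\le M$, then $\sup|\psi|\le2M$, and $\E\Delta(U/q,\beta^h)^2\le CM^2$ with $\theta=\E h/q$.
\end{lemma}

\begin{proof}
Let $a_j$ be the variance of the degree $j$ part of $h$, so that $\Gamma=\sum_{j\ge2}a_j$. The degree $j$ part of $U$ has variance $a_j(\ell)_j/(n)_j\le a_jq^j$. This gives the first bound.

Let $U_{-i}$ omit $X_i$. Since $\cov_*(h^*,w_i)=(1-q)(U-U_{-i})$, we have $\beta_i^h=(n-1)(U-U_{-i})/\ell$. The degree one part of $\beta_i^h$ is $\psi(X_i)-\bar\psi$, where $\bar\psi$ is the sample mean, and $n\E\bar\psi^2=\E\psi^2$. Degree by degree, $\E(U-U_{-i})^2=\var(U_{-i})-\var(U)$. The higher degrees therefore contribute
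\[
\frac{n(n-1)^2}{\ell^2}\sum_{j\ge2}a_j\frac{(\ell)_j}{(n)_j}\frac j{n-j}
\le\frac1c\sum_{j\ge2}jq^{j-2}a_j\le C\Gamma .
\]

In the bounded case $\Gamma\le M^2$. If $\sigma>0$, we also have
\[
\E(\|\psi(X)\|-\sigma)^2\le\sigma^{-2}\var(\|\psi(X)\|^2)\le4M^2,
\]
and the left side vanishes if $\sigma=0$. The triangle inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop}:}
A sample with an $\eps$-fit has a $2\eps$-fit with rational coordinates. Let $A$ be the measurable, symmetric set of samples that have such a rational fit. On $A$, permute the sample by an independent uniform permutation $\pi$, select the first rational fit in a fixed enumeration, and undo the permutation. Call the result $u$, and put $u=0$ off $A$. The conditional law of $u$ given $X$ is equivariant, so $(X,u)$ is exchangeable. From now on we write $\eps$ for $2\eps$ and set
\[
\hs=\|b\|,\quad K=8/c^2,\quad\tau=\eps^{1/(2K)},\quad\ell=\lceil n\sqrt\tau\rceil,\quad q=\ell/n .
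\]
We may assume $n\ge\eps^{-2}$. Then $\sqrt\tau\le q\le2\sqrt\tau$ and $\sqrt\eps\le\tau\le q^2$.

\medskip
\noindent\emph{Step 1: Overlapping samples have nearly equal fits.}
Let $D=\{1,\dots,\ell\}$. Form $X'$ by keeping $X_D$, keeping each other coordinate independently with probability $1-c/2$, and redrawing the rest. Let $J\supset D$ be the set of indices kept. Define $u'$ and $\hs'$ from $X'$ and a new permutation, and let $A'$ be the event $X'\in A$. We claim that
\begin{equation}\label{eq:agree}
\P\big(A\cap A',\ |u(D)-u'(D)|>\sqrt\eps(\hs+\hs')\big)\le C\eps .
\end{equation}

Except with probability $\mathrm e^{-c^2n/8}\le C\eps$, we have $|J|\ge(1-3c/4)n$. Condition on such a $J$. By exchangeability, every fixed $m$-set $H$ satisfies
\[
\P(A,\ |G(X_H;\omega)-u(H)|>\eps\hs)\le\eps .
\]
By Markov's inequality, outside an event of probability $2\eps/c_0$, we have on $A$ that
\[
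\P_{H\subset J,\,\omega}\big(|G(X_H;\omega)-u(H)|>\eps\hs\big)\le c_0/2,
\]
where $H$ is now a uniform $m$-subset of $J$. The same holds for $(X',u')$. Let $E\subset A\cap A'$ be the event that both inequalities hold.

For $H\subset J$ we have $X_H=X'_H$. On $E$, Lemma \ref{lem:sample} therefore applies to the restriction $d$ of $u-u'$ to $J$, with $x=\eps(\hs+\hs')$. It follows that the mean of $d(\tilde D)^2$ over all $\ell$-subsets $\tilde D$ of $J$ is at most $C\eps^2(\hs+\hs')^2$. Given $J$, both $E$ and the law of $(X,u,X',u')$ are invariant under permutations of $J$. We may thus replace $D$ by a uniform $\tilde D$, and Chebyshev's inequality gives \eqref{eq:agree}.

\medskip
\noindent\emph{Step 2: The coefficient of a block depends only on the block.}
On $A$, let $I=[I_-,I_+]$ be the interval with center $u(D)$ and radius $\sqrt\eps\,\hs$. Define $I'$ likewise. By \eqref{eq:agree}, $\P(A\cap A',\ I\cap I'=\emptyset)\le C\eps$.

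Write $\P_y$ for probability given $X_D=y$. If $\P_y(A)>\tau$, define
\[
\Psi(y)=\inf\{z:\P_y(A,\ I_+\le z)\ge\tau\},\qquad
\Lambda(y)=\P_y(A,\ I_->\Psi(y)).
\]
Otherwise put $\Psi(y)=\Lambda(y)=0$. The function $\Psi$ is finite, measurable and symmetric. In the first case,
\[
\P_y(A,\ I_+<\Psi(y))\le\tau\le\P_y(A,\ I_+\le\Psi(y)).
\]
In both cases, then, $\P_y(A,\ \Psi(y)\notin I)\le\tau+\Lambda(y)$.

Apply Lemma \ref{lem:rh} to $(X_{\ell+1},\dots,X_n,\pi)$ with $\rho=1-c/2$ and the events $A\cap\{I_+\le\Psi(y)\}$ and $A\cap\{I_->\Psi(y)\}$. This gives
\[
\P_y(A\cap A',\ I\cap I'=\emptyset)\ge\{\tau\Lambda(y)\}^K .
\]
Integrating and using Jensen's inequality, $\E\Lambda(X_D)\le(C\eps)^{1/K}/\tau\le C\tau$. Hence
\begin{equation}\label{eq:block}
\P\big(A,\ |u(D)-\Psi(X_D)|>q^2\hs\big)\le Cq^2 .
\end{equation}
By exchangeability, \eqref{eq:block} also holds when $D$ is an independent uniform $\ell$-subset, as it will be from now on. By Markov's inequality, outside an event of probability $Cq$, we have on $A$ that
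\begin{equation}\label{eq:block2}
\P_D\big(|u(D)-\Psi(X_D)|>q^2\hs\big)\le q .
\end{equation}

\medskip
\noindent\emph{Step 3: A nonrandom location and scale.}
Let $Z=u(D)$. On $A$, Lemma \ref{lem:sample} and $\eps^2\le q$ give
\[
\E_DZ=qt,\qquad q\hs^2/2\le\var_DZ\le q\hs^2,\qquad\E_D(Z-qt)^4\le4q^2\hs^4 .
\]
Thus $\E_D(Z-z)^4\le128\{\E_D(Z-z)^2\}^2$ for every $z$. With $c_1=1/250$, the Paley--Zygmund inequality yields
\begin{equation}\label{eq:anti}
\P_D(|Z-z|>\sqrt q\,\hs/3)\ge c_1\qquad\text{for all }z .
\end{equation}

Under $\rp^\ell$, let $z_0$ be a median of $\Psi$ and let $\nu$ be a $(1-c_1/2)$-quantile of $|\Psi-z_0|$. Consider the events
\[
\{\Psi\le z_0\},\quad\{\Psi\ge z_0\},\quad\{|\Psi-z_0|\ge\nu\},\quad\{|\Psi-z_0|\le\nu\}.
\]
Their frequencies over $D$ are U-statistics with variance at most $q/4$. Except with probability $Cq$, all four are within $c_1/8$ of their expectations. Let $A_1\subset A$ be the event that this and \eqref{eq:block2} hold. Then $\P(A\setminus A_1)\le Cq$.

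Work on $A_1$. Call $D$ typical if $|Z-\Psi(X_D)|\le q^2\hs$ and $|Z-qt|\le\sqrt{8q/c_1}\,\hs$. At most a fraction $q+c_1/8\le c_1/4$ of the blocks are not typical. Each of the first three events has frequency at least $3c_1/8$, so each contains a typical block. By \eqref{eq:anti}, so does the intersection of the fourth event with $\{|Z-z_0|>\sqrt q\,\hs/3\}$. These four blocks show that
\[
|z_0-qt|\le C\sqrt q\,\hs,\qquad\sqrt q\,\hs/4\le\nu\le C\sqrt q\,\hs .
\]
The nonrandom number $\sigma_0=\nu/\sqrt q$ therefore satisfies, on $A_1$,
\begin{equation}\label{eq:scale}
\hs/4\le\sigma_0\le C\hs,\qquad\E_D(Z-z_0)^4\le Cq^2\sigma_0^4 .
\end{equation}

\medskip
\noindent\emph{Step 4: Truncation and projection.}
Let $M=q^{1/4}\sigma_0$. Let $h$ and $\check Z$ be $\Psi$ and $Z$ clipped to $[z_0-M,z_0+M]$. On $A_1$, by \eqref{eq:block2}, $|h(X_D)-\check Z|$ is at most $q^2\hs$ except on a fraction $q$ of the blocks, where it is at most $2M$. Also $|Z-\check Z|^j\le(Z-z_0)^4/M^{4-j}$ for $j=1,2$. Together with \eqref{eq:scale}, these bounds give
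\[
\E_D|h(X_D)-Z|\le Cq^{5/4}\sigma_0,\qquad\E_D(h(X_D)-Z)^2\le Cq^{3/2}\sigma_0^2 .
\]
Let $U$ and $\beta^h$ be as in Lemma \ref{lem:H}. The variable $Z=qt+b(D)$ has slope vector $b$, so the explained variance of $h(X_D)-Z$ is at least $(q/2)\|\beta^h-b\|^2$. Consequently
\[
|U/q-t|+\|\beta^h-b\|\le Cq^{1/4}\sigma_0\qquad\text{on }A_1 .
\]

The kernel $h$ is nonrandom and bounded. Take $\theta$, $\psi$ and $\sigma$ from Lemma \ref{lem:H}. By Chebyshev's inequality, $\Delta(U/q,\beta^h)\le q^{1/6}\sigma_0$ except with probability $Cq^{1/6}$. So there is $A_2\subset A_1$, with $\P(A\setminus A_2)\le Cq^{1/6}$, on which $\Delta(t,b)\le Cq^{1/6}\sigma_0$.

If $A_2$ is empty, the proposition holds with $\psi=0$. Otherwise, at any point of $A_2$, \eqref{eq:scale} gives $\sigma\ge\hs-Cq^{1/6}\sigma_0\ge\sigma_0/C>0$. Hence $\sup|\psi|\le2M\le Cq^{1/4}\sigma$, and $\Delta(t,b)\le Cq^{1/6}\sigma$ on $A_2$.

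\medskip
\noindent\emph{Step 5: All fits.}
Let $u^\dagger$ be any other $\eps$-fit at the same sample. Then $|u(H)-u^\dagger(H)|\le\eps(\|b\|+\|b^\dagger\|)$ for all but a fraction $2\eps\le c_0$ of the $m$-sets $H$. Lemma \ref{lem:sample} gives
\[
|t-t^\dagger|+\|b-b^\dagger\|\le C\eps(\|b\|+\|b^\dagger\|).
\]
For small $\eps$ this implies $\|b^\dagger\|\le2\|b\|$. Thus $\Delta(t^\dagger,b^\dagger)\le Cq^{1/6}\sigma$ on $A_2$ as well. Finally, fix a value of $\pi$ for which $A\setminus A_2$ has conditional probability at most $Cq^{1/6}$. Since $q^{1/6}\le C\eps^{1/(24K)}=C\eps^{c^2/192}$, the proposition follows. \hfill$\blacksquare$

\section{Proofs for the Certificates}\label{app:cert}

Recall $F$, $s^\circ$ and $T^\circ$ from Section \ref{sec:center}, and let $S$ be the support of $w$. The event $F=\{|S|>m\}$ is empty if $k\le m$. In (B), $\E_*|S|\le0.65n$ for large $n$, so the bounded differences inequality gives $\P_*(F)\le\mathrm e^{-n/100}\le1/2$ for large $n$.

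Draw a uniform $m$-set $H$ and then $s^\circ(X_H)$. By symmetry, the resulting weights and base learner have the law of $(w,s^*)$ given $F^c$. Given the weights, $H$ is a uniform $m$-set containing $S$, independent of the value of the learner. Given $H$, the mean of $w_i$ is $(k/m)\mathbf 1_{\{i\in H\}}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Fix a sample with $\kappa\le\eps$. Taking conditional expectations in \eqref{eq:ols},
\[
T^\circ(X_H)=T+\frac nm\,b(H)+\bar e(H),\qquad\bar e(H)=\E_*[e\mid H,F^c].
\]
We claim that
\begin{equation}\label{eq:contract}
\E_H\bar e(H)^2\le Cp^2\,\E_*e^2\le C\eps^2V .
\end{equation}
The second inequality follows from $\kappa\le\eps$. If $k>m$, then $p\ge1/2$, and the first follows from Jensen's inequality and $\P_*(F^c)\ge1/2$.

Suppose $k\le m$, so that $F$ is empty. We use the singular values of the set inclusion matrices \cite[Chapter 6]{GM}. For $j\le m$, the operator $\phi\mapsto\E[\phi(H)\mid H\supset S]$ maps the degree $d$ harmonic space on $m$-sets into that on $j$-sets, and it multiplies squared $L^2$ norms by
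\[
\frac{(j)_d(n-m)_d}{(m)_d(n-j)_d}\le(j/m)^d .
\]
These spaces are mutually orthogonal. Degree zero consists of the constants, and degree one of the functions $g(H)$ with $\sum_ig_i=0$.

Let $\E\phi(H)^2=1$, and write $\phi=\phi_0+g(H)+\phi_2$, where $\phi_2$ collects the degrees at least two. By Lemma \ref{lem:sample}, $\|g\|\le C$. Conditioning on $|S|$ shows that $\E[\phi_2\mid w]$ has $L^2$ norm at most $k/m\le Cp$. Next, with $y_i=(w_i-1)_+$,
\[
\E[g(H)\mid w]=\frac{n-m}{n-|S|}\,g(S)
=\frac{n-m}n(g\cdot w-g\cdot y)+\frac{(n-m)|S|}{n(n-|S|)}\,g(S).
\]
The last coefficient is at most $p$, and $\E g(S)^2\le\|g\|^2$. Since $y$ is exchangeable and nonnegative,
\[
\E(g\cdot y)^2=\|g\|^2(\E y_1^2-\E y_1y_2)\le\|g\|^2\,\E[w_1(w_1-1)]\le p^2\|g\|^2 .
\]
So $\E[\phi(H)\mid w]$ lies within $Cp$ in $L^2$ of an affine function of $w$. Because $e$ is orthogonal to such functions,
\[
|\E[\bar e(H)\phi(H)]|=\big|\E_*\big[e\,\E[\phi(H)\mid w]\big]\big|\le Cp(\E_*e^2)^{1/2}.
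\]
Taking the supremum over $\phi$ proves \eqref{eq:contract}.

Let $G=(m/n)T^\circ$, set to zero where the expectation is not finite, and let $u=b+(T/n)\mathbf 1$. Then $G(X_H)-u(H)=(m/n)\bar e(H)$. By \eqref{eq:contract} and Chebyshev's inequality, $u$ is a $C\eps^{2/3}$-fit whenever $\kappa\le\eps$. Proposition \ref{prop} gives the theorem. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}:}
We may assume $\eta\le1/2$. We may also assume $\sigma>0$, since otherwise $\P(A)\le\eta$ and the claims are immediate. Let $W=\sum_i\psi(X_i)/\sigma$. As $n\E|\psi|^3/\sigma^3\le\eta$, the Berry--Esseen theorem puts $W$ within Kolmogorov distance $C\eta$ of $\mathcal N(0,1)$. On $A$, outside an event of probability $\eta$,
\[
|(t-\theta)/\sigma-W|\le\eta,\qquad\big|\,\|b\|/\sigma-1\big|\le\eta .
\]
Since $\sup_x|\Phi(x(1\pm\eta)\pm2\eta)-\Phi(x)|\le C\eta$, statements 1 and 3 follow. For statement 2, apply the same argument to $(W-W')/\sqrt2$. \hfill$\blacksquare$

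\medskip
\noindent\textbf{Proof of Theorem \ref{thm:audit}:}
Condition on the data and the proposal, and write $\hat s(w)=t+p^{-1}b\cdot w$. If $\P_*(|s^*-\hat s(w)|>\eps\|b\|)>\eps$, the audit accepts with probability at most $(1-\eps)^B\le\eps$. It remains to consider proposals for which this resampling probability is at most $\eps$ and $0<\max_i|b_i|\le\eps\|b\|$.

Let $G(y)$ be $m/n$ times the average of $N=\lceil\eps^{-3/4}\rceil$ independent copies of $s^\circ(y)$. Let $u=b+(t/n)\mathbf 1$, and take $y=X_H$ with $H$ uniform. Except with probability $2N\eps\le4\eps^{1/4}$, all $N$ copies are within $\eps\|b\|$ of their fitted values $\hat s$. Given $H$, the fitted values are i.i.d.\ with mean $(n/m)u(H)$. Their expected conditional variance is at most
\[
2\,\E_*(p^{-1}b\cdot w)^2=2vp^{-2}\|b\|^2\le2\|b\|^2/c .
\]
Their average is therefore within $\eps^{1/4}\|b\|$ of $(n/m)u(H)$, except with probability $C\eps^{1/4}$. Hence $u$ is a $C\eps^{1/4}$-fit for $G$, and Proposition \ref{prop} applies. Since $G$ does not depend on the proposal, neither do $\theta$ and $\psi$. \hfill$\blacksquare$

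\section{Proofs and Calculations for the Center, Power and Examples}\label{app:rest}

\noindent\textbf{Proof of Theorem \ref{thm:center}:}
1. Apply Lemma \ref{lem:H} to $h=\E_\omega s$ and multiply by $p$. With $\theta=\E T$ and $\psi=p(\E[s\mid X_1]-\E s)$, we get $\E\Delta(T,b)^2\le C(pM)^2$ and $\sup|\psi|\le2pM$. Let $A=\{pM\le\eps\sqrt V\}$. Outside an event of probability $C\eps^{2/3}$, we have on $A$ that
\[
\Delta(T,b)\le\eps^{-1/3}pM\le\eps^{2/3}\sqrt V .
\]
If no point of $A$ satisfies this, then $\P(A)\le C\eps^{2/3}$ and we are done. Otherwise $\sigma\ge\sqrt V/2\ge pM/(2\eps)$ at each such point. Then $(T,b)$ is $C\eps^{2/3}$-linear on $A$ with center $\E T$, and Corollary \ref{cor} applies.

\medskip
2. Let $A_n=\{\kappa\le\eps_n\}$. By passing to subsequences, we may assume $\P(A_n)\ge a_0>0$. Take $\theta$, $\psi$ and $\sigma$ from Theorem \ref{thm:main}. Then $\sigma>0$ for large $n$, and $W=\sum_i\psi(X_i)/\sigma$ is asymptotically standard normal. By Chebyshev's inequality for $T$, with probability at least $a_0/2-o(1)$,
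\[
|\theta+\sigma W-\E T|\le\sqrt{2/a_0}\,\sigma_T+o(\sigma).
\]
Since the limit law of $W$ has a bounded density, this forces $\sigma=O(\sigma_T)$.

Define
\[
Q(y)=\sigma_T^{-1}\Big\{T^\circ(y)-\theta-\frac nm\sum_{i\le m}\psi(y_i)\Big\},\qquad Y=(X_1,\dots,X_m).
\]
On $A_n$, outside an event of vanishing probability, $T=\theta+\sum_i\psi(X_i)+o(\sigma)$, and the centered vector $b-\psi(X)+\bar\psi\mathbf 1$ has norm $o(\sigma)$. By \eqref{eq:contract} and Lemma \ref{lem:sample}, $\E_HQ(X_H)^2=o(1)$ there. As $A_n$ is symmetric,
\begin{equation}\label{eq:Qsmall}
\P(A_n,\ |Q(Y)|>x)\to0\qquad\text{for every }x>0 .
\end{equation}
Bernstein's inequality bounds the $L^j$ norm of $\sum_i\{\psi(Y_i)-\psi(Y_i^\delta)\}$ by a constant, depending on $j$, times $\sqrt\delta\,\sigma+\sup|\psi|$. Combining this with \eqref{eq:nojump}, there are constants $C_j'$ such that
\begin{equation}\label{eq:Qstable}
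\limsup_n\|Q(Y)-Q(Y^\delta)\|_{L^j}\le C_j'\sqrt\delta .
\end{equation}

We now remove $A_n$ from \eqref{eq:Qsmall}. Fix $x>0$, and let $f_d$ be the degree $d$ part in the H-decomposition of $\mathbf 1_{\{|Q|>2x\}}$. Keeping each coordinate with probability $\lambda$ multiplies $f_d$ by $\lambda^d$ in conditional expectation. Therefore
\[
g_n(\lambda):=\P\big(A_n,\ |Q(Y^{1-\lambda})|>2x\big)=\sum_{d=0}^m\lambda^d\,\E[\mathbf 1_{A_n}f_d(Y)].
\]
By symmetry of $A_n$, we may replace $f_d(Y)$ by $\E_Hf_d(X_H)$, whose second moment is at most $(m)_d/(n)_d\le(1-c)^d$. The coefficient of $\lambda^d$ is thus at most $(1-c)^{d/2}$ in absolute value. Every subsequence of these polynomials has a further subsequence that converges to a function $g$ analytic in the disc $|\lambda|<(1-c)^{-1/2}$.

The point $\lambda=1$ is interior to that disc. By \eqref{eq:Qsmall}, \eqref{eq:Qstable} and Markov's inequality,
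\[
0\le g(1-\delta)\le(C_j'\sqrt\delta/x)^j\qquad\text{for all }j\ge2\text{ and }0<\delta\le1 .
\]
So $g$ vanishes to infinite order at $1$, and hence identically. It follows that $g_n(0)=\P(A_n)\P(|Q(Y)|>2x)\to0$. Thus $Q(Y)\xrightarrow{p}0$.

By \eqref{eq:Qstable} with $\delta=1$, $Q-\E Q$ is bounded in $L^4$. Hence $\E Q$ is bounded, and $Q\to0$ in $L^2$. Averaging over $H$ gives
\[
\Big\|\E_*[s^*\mid F^c]-\theta-\sum_i\psi(X_i)\Big\|_{L^2}=o(\sigma_T).
\]
By the Cauchy--Schwarz inequality,
\[
\E(T-\E_*[s^*\mid F^c])^2\le4\P_*(F)\var(s^*)=o(\sigma_T^2).
\]
Therefore $T=\theta+\sum_i\psi(X_i)+o(\sigma_T)$ in $L^2$. This gives $\E T=\theta+o(\sigma_T)$ and $\sigma/\sigma_T\to1$. All the claims now follow from the normal limit of $W$ and the argument for Corollary \ref{cor}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:power}:}
For a Lindeberg sequence, $\max_i|\psi_n(X_i)|=o_p(\sigma_n)$, $\|\psi_n(X)\|/\sigma_n\xrightarrow{p}1$ and $\sqrt n\,\bar\psi_n=o_p(\sigma_n)$. To prove $\kappa\xrightarrow{p}0$, it therefore suffices to show that $\E_*e^2$ and $\|\beta-\psi_n(X)\|^2$ are both $o_p(\sigma_n^2)$.

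1. Here $p=v=1$ and $b=\beta$. By orthogonality, the left side of \eqref{eq:bootlin} equals
\[
\E_*e^2+\|\beta-\psi_n(X)+\bar\psi_n\mathbf 1\|^2+\Big(T-\theta_n-\sum_i\psi_n(X_i)\Big)^2 .
\]
So \eqref{eq:bootlin} implies $\kappa\xrightarrow{p}0$. Conversely, choose $\eps_n\to0$ with $\P(\kappa\le\eps_n)\to1$, and take $\theta_n$ and $\psi_n$ from Theorem \ref{thm:main}. For large $n$ we have $\sigma_n>0$ and $\sup|\psi_n|=o(\sigma_n)$, so the sequence is Lindeberg. All three terms above are then $o_p(\sigma_n^2)$.

2. Let $\psi_n=\E[s\mid X_1]-\E s$, so that $\sigma_n^2=n\zeta_1$. Condition \eqref{eq:hajek} says that $\zeta_k-k\zeta_1=o(\sigma_n^2)$. Least squares gives
\[
\E[\E_*e^2]\le\E\Big(s^*-\E s-\sum_iw_i\psi_n(X_i)\Big)^2=\zeta_k-k\zeta_1 .
\]
Lemma \ref{lem:H}, applied to $\E_\omega s$, gives $\E\|\beta-\psi_n(X)\|^2\le C(\zeta_k-k\zeta_1)+\zeta_1$. Both bounds are $o(\sigma_n^2)$. \hfill$\blacksquare$

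\medskip
\noindent\textbf{Calculations for Example 1:}
Let $\pi_0=(1-1/n)^n$, so that $T=(1-\pi_0)\bar X$. The covariance of $\mathbf 1_{\{w_i>0\}}$ and $w_j$ is $\pi_0$ if $i=j$ and $-\pi_0/(n-1)$ otherwise. Hence $\beta_j=\pi_0(X_j-\bar X)/(n-1)$ and $nV\xrightarrow{p}\mathrm e^{-2}$, while $n\var(T)\to(1-\mathrm e^{-1})^2$. By exchangeability,
\[
n^2\var_*(s^*)=\{\pi_0-(1-2/n)^n\}\sum_i(X_i-\bar X)^2+\bar X^2\var_*|S| .
\]
Since $\var_*|S|\le n$, we get $n\var_*(s^*)\xrightarrow{p}\mathrm e^{-1}-\mathrm e^{-2}$, and so $R^2\xrightarrow{p}1/(\mathrm e-1)$. The limiting coverage is $2\Phi(1.96/(\mathrm e-1))-1\approx0.746$.

\medskip
\noindent\textbf{Calculations for Example 2:}
Let $\delta=1-k/n\ge1/n$. Lemma \ref{lem:sample}, applied to the omitted indices, shows that $\sum_iw_iZ_i$ has conditional fourth central moment $O_p(\delta^2n^2)$. Its conditional mean is $p\sum_iZ_i$, and $n^{-1/2}\sum_iZ_i$ is standard normal. The indicator in $s^*$ therefore differs from $\mathbf 1\{\sum_iZ_i>0\}$ with resampling probability $O_p(\delta^2)$.

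The second term of $s^*$ thus has conditional variance $O_p(\delta^2/n)$. Since $v\sim\delta$, its slope vector has squared norm $O_p(\delta/n)$. The first term is exactly linear, with slopes $(Y_i-\bar Y)/k$. It follows that $\kappa\xrightarrow{p}0$, $nV\xrightarrow{p}1$, and
\[
\sqrt n\,T=\sqrt n\,\bar Y+L\,\mathbf 1\Big\{\sum_iZ_i>0\Big\}+o_p(1).
\]

\end{document}
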